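# Local clocks: the optimal trade-off between depth, synchronization and shot noise in distributed energy measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed versions of the variational quantum eigensolver (VQE) split a Hamiltonian into shares and measure them separately. The fluctuations of the shares do not cancel, so even an exact eigenstate gives noisy energies. We show that they can be made to cancel. Each of $K$ shares is switched off by its own quantum clock within a time $T$. The clocks start unentangled and are read separately. For every state and every split, the sum of the readings is distributed as an ideal measurement of the total energy plus independent noise of variance $\pi^2K/T^2$. On a $d$-dimensional lattice of $n$ qubits, this gives a measurement of depth $D$, with classical communication over a distance $R$ between $D$ and the lattice diameter, whose excess variance is $\tilde O(n/(R^dD^2))$. We prove that this is optimal up to logarithmic factors. The lower bound is unconditional, holds for the XX model, and allows arbitrary classical post-processing. For circuits without feedforward the optimum is $\tilde\Theta(n/D^{d+2})$, whereas measuring disjoint patches of side $D$ leaves $\Omega(n/D)$. In particular, such circuits need depth $\tilde\Theta(n^{1/(d+2)})$ to measure an eigenvalue to constant accuracy from one copy, which is polynomially less than the lattice diameter.

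## I. Introduction

The variational quantum eigensolver [1] estimates low-lying energies by repeatedly preparing a trial state and measuring it. The number of repetitions is one of its main obstacles [2]. An ideal energy measurement would have no variance on an eigenstate. In practice the Hamiltonian is cut into parts that are easy to measure, and each part fluctuates. For a lattice of $n$ qubits the resulting variance is typically of order $n$, however good the trial state is.

Remedies fall into three groups.

- Operator grouping [3, 4] and classical shadows [5] obtain many terms from one shot. With single-qubit measurements the variance remains of order $n$.
- Geometric partitioning [6] diagonalizes disjoint patches of side $\ell$ and gains a factor of the order of $\ell$ on eigenstates.
- Phase estimation [7] and its interpolations with VQE [8] gain the square of the evolution time. They use one control register for the whole system. On a lattice, distributing it takes either a depth proportional to the diameter or a global round of measurement and feedforward [9]. Known versions with local control assemble the phase from many separate runs [10].

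Distribution over several processors is a complementary approach. QUDIO [11] assigns a share of the terms to each processor. Shuffle-QUDIO, due to Qian, Du and Tao [12], redraws the shares at every step while keeping their sum equal to the Hamiltonian. That work seeks to reduce both measurements and synchronization, and it identifies the unequal contributions of the terms to the variance as a difficulty. It leads to two questions. Can the fact that the shares cover the Hamiltonian exactly be used to cancel their shot noise? How much noise is unavoidable when depth and synchronization are limited?

We answer both questions. In our protocol all shares act on one copy of the state, and each share is switched off at a time held in its own clock register. The order in which the shares stop is thus a shuffle in superposition. An individual reading fluctuates, but the sum of the readings is the total energy, up to the resolution of the clocks (Theorem 1). On a lattice, one clock per synchronized region gives an efficient circuit (Theorem 2).

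We then prove that no scheme does better in the worst case (Theorem 3). This is a time–energy uncertainty relation for a *known* Hamiltonian. Without locality no such relation holds [13]. Earlier versions treat the Hamiltonian or a field as unknown [14, 15], or relate precision to the computational hardness of fast-forwarding [16]. To our knowledge, neither the upper bound for limited synchronization nor the matching lower bound was known.

Section II fixes the model. Section III describes the protocol and its variance. Section IV establishes optimality, and Section V discusses limitations. Proofs are in the appendices.

## II. Preliminary

### A. Energy measurement in the distributed VQE

VQE minimizes the loss $L=\mathrm{Tr}(\rho H)$ over trial states $\rho$. An *allocation* is a decomposition

$$H=\sum_{k=1}^K H_k \tag{1}$$

into Hermitian shares. If each share is measured on a separate copy of $\rho$, as in [11, 12], the sum of the outcomes has variance at least $\sum_k\mathrm{Var}_\rho(H_k)$.

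Every unbiased single-copy estimate $\hat E$ of $L$ has variance at least $\mathrm{Var}_\rho(H)$. We call $\mathbb E(\hat E-L)^2-\mathrm{Var}_\rho(H)$ the *excess variance*. On an eigenstate it is the mean square error.

### B. Measurement schemes on a lattice

Let $\Lambda=\{1,\dots,m\}^d$, with $n=m^d$ qubits and the $\ell_\infty$ distance. A *lattice Hamiltonian* is $H=\sum_x h_x$, where $\|h_x\|\le1$ and $h_x$ acts on the ball of a fixed radius around $x$. Constants $c,C>0$ depend only on $d$ and this radius. Tildes hide polylogarithmic factors.

**Definition 1.** A *scheme of width $a$, depth $D$ and radius $R\ge D$* works as follows.

1. Each site holds its system qubit and $a-1$ ancillas in the state $|0\rangle$.
2. There are at most $D$ layers. A layer applies one- and two-qubit gates to disjoint qubits, within a site or between adjacent sites. It then measures some qubits in the computational basis.
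3. In layer $i$, the operations touching a site may depend on earlier outcomes obtained within distance $r_i\ge1$ of that site, where $\sum_i r_i\le R$.
4. At the end all qubits are measured, and a server outputs an arbitrary function $\hat E$ of all outcomes.

The scheme may depend on $H$ in any way and may be chosen at random. A *plain circuit* is a scheme without intermediate measurements, and it has radius $R=D$.

The radius measures synchronization within one shot, as opposed to the averaging of parameters between iterations in [12]. Up to a constant, the number of regions that cannot synchronize with each other is

$$K_R=\lceil m/R\rceil^d .$$

## III. Local clocks for VQE

### A. Algorithm descriptions

Fix any allocation (1). No geometry is needed in this subsection. For a vector $\mathbf s\in[0,\infty)^K$ of stopping times, define

$$V(\mathbf s)=\mathcal T\exp\Big(-i\int_0^\infty\sum_{k:\,s_k>t}H_k\,dt\Big). \tag{2}$$

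All shares act initially, and share $k$ is switched off at time $s_k$. The protocol has three steps.

1. **Initialization.** Processor $k$ prepares a clock with wave function $\varphi(s_k)=\sqrt{2/T}\sin(\pi s_k/T)$ on $[0,T]$, and zero elsewhere.
2. **Controlled switch-off.** The system evolves by $V(\mathbf s)$. Each clock controls only its own share.
3. **Readout and aggregation.** Processor $k$ measures $Q_k=i\,\partial/\partial s_k$ and obtains $q_k$. The server outputs $\hat E=\sum_k q_k$.

The exact cover (1) enters through one identity.

**Lemma 1.** *Let $\mathbf 1=(1,\dots,1)$. If $\mathbf s$ and $\mathbf s+\tau\mathbf 1$ have nonnegative entries, then*
$$V(\mathbf s+\tau\mathbf 1)=V(\mathbf s)\,e^{-i\tau H}.$$

**Theorem 1.** *For every allocation and every state $\rho$, the output $\hat E$ is distributed as $E+\xi_1+\dots+\xi_K$. Here $E$ is the outcome of a projective measurement of $H$ on $\rho$. The $\xi_k$ are independent of $E$ and of each other, with mean $0$ and variance $\pi^2/T^2$. In particular,*
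$$\mathbb E\hat E=\mathrm{Tr}(\rho H),\qquad \mathrm{Var}(\hat E)=\mathrm{Var}_\rho(H)+\frac{\pi^2K}{T^2}.$$

Both statements are proved in Appendix B. The excess variance does not depend on the state, the coefficients, the commutators between shares or the allocation. The reason is conservation of energy. At the end the Hamiltonian of the system is zero, so the clocks together have absorbed its initial energy, however that energy moved between the shares in the meantime.

For $K=1$ this is ordinary phase estimation with the sine state of [17]. That a pointer or a clock can record work is known in quantum thermodynamics [18, 19]. The new ingredient is the use of many independent clocks for non-commuting shares.

### B. Variance analysis on a lattice

On a lattice we use one clock for each cube that can be synchronized, and the longest evolution that the depth allows.

**Theorem 2.** *Let $H$ be a lattice Hamiltonian, let $0<\eta<1$, and put $\lambda=2+\log(nD/\eta)$. For $\lambda^C\le D\le R$ there is a scheme of width $\lambda^C$, depth $D$ and radius $R$ such that, for every state $\rho$,*
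$$|\mathbb E\hat E-L|\le\eta,\qquad \mathbb E(\hat E-L)^2\le\mathrm{Var}_\rho(H)+\lambda^C\frac{K_R}{D^2}+\eta .$$
*The scheme uses at most one round of feedforward. For $R=D$ it is a plain circuit.*

The proof is in Appendix C. It assumes no spectral gap and no decay of correlations. By Chebyshev's inequality, plain circuits of depth $D\le m$ estimate the VQE loss to accuracy $\epsilon$ with

$$O\Big(1+\frac{\mathrm{Var}_\rho(H)}{\epsilon^2}\Big)+\tilde O\Big(\frac{n}{D^{d+2}\epsilon^2}\Big)$$

shots. These shots can be divided among separate machines in the usual way.

## IV. Optimality

### A. Lower bound for all schemes

The hard instance is one translation-invariant Hamiltonian, with an XX chain along every row of the lattice:

$$H_{XX}=\frac12\sum_{x,\,x+e_1\in\Lambda}\big(X_xX_{x+e_1}+Y_xY_{x+e_1}\big).$$

**Theorem 3.** *Consider a scheme of width $a$, depth $D$ and radius $R$, where $aD\le cm$ and $R\ge\max\{aD,\log n\}$. Let its input be a uniformly random member of any orthonormal eigenbasis of $H_{XX}$, and let $E$ be the eigenvalue. Then*
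$$\Pr\Big[\,|\hat E-E|\ge\frac{c\sqrt{K_R}}{aD}\Big]\ge\frac25 .$$

A scheme of smaller radius is covered by increasing $R$. For polylogarithmic width, Theorems 2 and 3 therefore match up to polylogarithmic factors. Within a given radius, one round of synchronization is as good as any number of rounds.

The proof, in Appendix D, has three steps. First, the measurement operators of an accurate scheme must be almost invariant under time evolution. Second, the part of the measurement performed in a cube of side $O(aD)$ cannot stay invariant for longer than a time $O(aD)$, because too few gates cross the surface of the cube. This step adapts the partial-transpose method of quantum data hiding [20]. Third, regions that cannot synchronize violate the invariance independently, which produces the factor $\sqrt{K_R}$.

**Corollary 1.** *Let $1/m\le\epsilon\le\sqrt n$. Consider plain circuits of polylogarithmic width that receive one copy of an eigenstate and return its energy within $\epsilon$ with probability at least $2/3$. In the worst case over lattice Hamiltonians, the least possible depth is*
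$$\tilde\Theta\big((n/\epsilon^2)^{1/(d+2)}\big).$$

At constant accuracy this is $n^{1/3}$ on a chain and $n^{1/4}$ on a square lattice. Distributing a single control register by gates takes depth of order $n$ and $n^{1/2}$, respectively.

### B. Comparison with measurements on disjoint patches

A *patch measurement* divides $\Lambda$ into disjoint boxes, applies an arbitrary measurement to each box independently, and outputs an arbitrary function of the outcomes. All these choices may be random. Geometric partitioning [6] is of this form. So are qubit-wise operator grouping and single-qubit classical shadows, with boxes of side one.

**Proposition 1.** *A patch measurement whose boxes have sides at most $\ell\le m/2$ has mean square error at least $n/(8\ell)$ on a uniformly random eigenstate of $H_{XX}$.*

Corollary 1 and Proposition 1 are proved in Appendix E. The table collects the worst-case mean square errors on eigenstates, for polylogarithmic width and $aD\le cm$.

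| Measurement | Mean square error |
|---|---|
| Disjoint patches of side $\ell$, any depth | $\Omega(n/\ell)$ |
| Plain circuit of depth $D$ | $\tilde\Theta(n/D^{d+2})$ |
| Depth $D$, radius $R\le m$ | $\tilde\Theta(n/(R^dD^2))$ |
| Depth $D$, unlimited synchronization | $\tilde\Theta(1/D^2)$ |

## V. Discussion

Splitting a Hamiltonian need not destroy the zero-variance property of its eigenstates. With local clocks, the only cost of a split is the number of clocks. On a lattice this cost is unavoidable: $K$ regions that cannot synchronize multiply the optimal error by $\sqrt K$.

The results have several limitations. The shares must act on a common copy of the state, so processors holding different regions need quantum links to their neighbours. The gates are assumed noiseless, and we have not optimized the polylogarithmic overhead. The theorems concern the evaluation of the energy and do not bound the number of training steps.

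The lower bound is for one copy of a random eigenstate. Some family of inputs is necessary, since a constant guess is exact on any single eigenstate. Particular states, such as frustration-free ground states, allow smaller variance. It remains open to find the optimal trade-off under a promise of very low energy, and to prove the lower bound for generic interacting Hamiltonians.

---

Appendix A lists the notation and the published results that we use. Appendices B, C and D prove Theorems 1, 2 and 3. Appendix E proves Corollary 1 and Proposition 1.

## Appendix A: Notations and cited results

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$ for the operator, trace and Frobenius norms. For a set $S$ of sites, $Z_S=\prod_{x\in S}Z_x$.

**(F1) Lieb–Robinson bound** [21]. Let $H$ be a lattice Hamiltonian and $A$ a Hermitian operator of norm at most one on two adjacent sites. Then $e^{itH}Ae^{-itH}$ is within $Ce^{C|t|-cr}$ of a Hermitian operator supported within distance $r$ of these sites.

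**(F2) Block decomposition** [22]. Let $H(t)=\sum_x\beta_x(t)h_x$ with $0\le\beta_x\le1$, and let $r\ge C$. The propagator over a unit time interval is within $Cne^{-cr}$ of a product of $3^d$ unitaries. Each of them is a tensor product, over disjoint boxes of side $O(r)$, of propagators of the terms inside a box or of their inverses. The boxes do not depend on $\beta$. The bound uses only the norms of the terms, so it extends from continuous to piecewise constant $\beta_x$ by approximation.

**(F3) Hamiltonian simulation** [23]. A Hamiltonian with $M$ terms, each of norm at most one and acting on $O(1)$ qubits, can be evolved for unit time to error $\eta'$ with $\mathrm{poly}(M,\log(1/\eta'))$ gates and ancillas.

**(F4) Bessel functions** [24]. For integers $j$ and $x>|j|$, we have $J_j(x)^2\le 2/(\pi\sqrt{x^2-j^2})$.

**(F5) Fidelity** [25]. The fidelity $\|\sqrt\sigma\sqrt{\sigma'}\|_1$ is multiplicative under tensor products and does not decrease under channels. Its arccosine is a unitarily invariant metric.

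## Appendix B: Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Let $\tau\ge0$. Under the schedule $\mathbf s+\tau\mathbf 1$ all shares act during $[0,\tau]$, which gives $e^{-i\tau H}$ by (1). The remaining evolution follows the schedule $\mathbf s$. For $\tau<0$, exchange the two schedules. ∎

*Proof of Theorem 1.* By linearity we may take $\rho=|\psi\rangle\langle\psi|$. Put $\Phi(\mathbf s)=\prod_k\varphi(s_k)$. Before readout, the joint wave function is $\Phi(\mathbf s)V(\mathbf s)\psi$. The operator $e^{-i\tau\sum_kQ_k}$ replaces the argument $\mathbf s$ by $\mathbf s+\tau\mathbf 1$. Hence

$$\mathbb E\,e^{-i\tau\hat E}=\int\Phi(\mathbf s)\Phi(\mathbf s+\tau\mathbf 1)\,\langle\psi|V(\mathbf s)^\dagger V(\mathbf s+\tau\mathbf 1)|\psi\rangle\,d\mathbf s .$$

Lemma 1 applies wherever the integrand is nonzero, so

$$\mathbb E\,e^{-i\tau\hat E}=\langle\psi|e^{-i\tau H}|\psi\rangle\,\langle\varphi|e^{-i\tau Q}|\varphi\rangle^K .$$

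This is the characteristic function of $E+\sum_k\xi_k$, where each $\xi_k$ is an independent outcome of $Q$ in the state $\varphi$. Since $\varphi$ is real, $\xi_k$ has mean zero. Its variance is $\int\varphi'^2=\pi^2/T^2$. ∎

## Appendix C: Proof of Theorem 2

Divide $\Lambda$ into boxes of side at most $\ell=\lfloor R/(4d)\rfloor$. Their number is $K=\lceil m/\ell\rceil^d\le CK_R$. Let $T\le D$ be a power of two, to be fixed below. Let $\delta$ be the largest power of $1/2$ that is at most $\eta/(10n^2)$, and put $N=2T/\delta$. Then $\log N=O(\lambda)$.

### 1. Discrete clocks

Give every site $x$ a register with values $j_x\in\{0,\dots,N-1\}$. In each box, prepare all registers in the state

$$\sum_j\varphi_j\,|j\rangle|j\rangle\cdots|j\rangle,$$

where $\varphi_j\propto\sin(\pi j\delta/T)$ for $j<T/\delta$ and $\varphi_j=0$ otherwise. Let $\Phi$ be the product of these states over the boxes. Apply

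$$\mathcal V=\sum_{\mathbf j}|\mathbf j\rangle\langle\mathbf j|\otimes V(\delta\mathbf j),$$

where $V$ is defined by (2) with $h_x$ switched off at time $\delta j_x$.

Let $S=e^{i\Theta}$ add one to every register modulo $N$. Measuring each register in the Fourier basis and adding the phases measures $\Theta$ modulo $2\pi$. Output $\hat E=\delta^{-1}\sin\Theta$.

The state $\Phi$ is supported on $1\le j_x\le N-2$, so one shift causes no wrap-around. Lemma 1 gives

$$S^{\pm1}\mathcal V(\Phi\otimes\psi)=\mathcal V\,(S^{\pm1}\Phi\otimes e^{\pm i\delta H}\psi).$$

Therefore

$$\sin\Theta\;\mathcal V(\Phi\otimes\psi)=\mathcal V\sin(\Theta+\delta H)(\Phi\otimes\psi). \tag{3}$$

Both $\Phi$ and $S$ are real, so $\sin\Theta$ and $\sin2\Theta$ have mean zero in $\Phi$. The vector $(\varphi_j)$ is an eigenvector of the adjacency matrix of a path, with eigenvalue $2\cos(\pi\delta/T)$. Thus

$$\kappa:=\langle\Phi|\cos\Theta|\Phi\rangle=\cos^K(\pi\delta/T),\qquad \langle\Phi|\sin^2\Theta|\Phi\rangle\le2(1-\kappa)\le\frac{\pi^2K\delta^2}{T^2}.$$

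Expanding the sine in (3) yields

$$\mathbb E\hat E=\frac\kappa\delta\,\mathrm{Tr}(\rho\sin\delta H),\qquad \mathbb E\hat E^2\le\mathrm{Tr}(\rho H^2)+\frac{\pi^2K}{T^2}.$$

Since $\|H\|\le n$ and $K\le n$, the bias is at most $6n^3\delta^2\le\eta/(4n)$. It follows that

$$\mathbb E(\hat E-L)^2\le\mathrm{Var}_\rho(H)+\frac{\pi^2K}{T^2}+\frac\eta2 . \tag{4}$$

### 2. Implementation

**Preparation and readout.** As a state of $\log_2N$ qubits, $\sum_j\varphi_j|j\rangle$ is a linear combination of two product states. It is therefore a matrix product state of bond dimension two, and $O(\lambda)$ gates prepare it [26]. The Fourier transform takes $O(\lambda^2)$ gates.

**Copying.** Prepare the clock at one corner of each box. If $R=D$, copy it through the box with CNOT gates in at most $d\ell\le D/4$ layers.

Otherwise use the standard construction with feedforward [9], for all bits in parallel. Prepare the target qubits in $|+\rangle$. Measure $Z\otimes Z$ on consecutive sites of a path that starts at the corner and visits the whole box. Flip a target if the product of the outcomes between it and the corner is $-1$. This takes $O(1)$ layers, one of which has $r_i=\ell$.

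**Evolution.** We implement $\mathcal V$ on the support of $\Phi$ to error $\eta'=\eta\delta^2/100$. Because $|\hat E|,|L|\le1/\delta$, this changes the bias and the mean square error by at most $\eta/2$.

Apply (F2) to each of the $T$ unit time intervals, with $r=O(\lambda)$. The error bound is uniform in $\mathbf j$, so it also holds for the controlled operator. It remains to implement the controlled propagator of one box of side $O(\lambda)$.

Such a box contains $O(\lambda^d)$ terms, and their stopping times are stored inside it. Sort these times reversibly. They cut the unit interval into $O(\lambda^d)$ pieces, on each of which the Hamiltonian is constant. The propagator of a piece is $\exp(-i\sum_x\beta_xh_x)$, where each $\beta_x\in[0,1]$ is a multiple of $\delta$.

Compute the binary digits of the $\beta_x$ into work qubits $(x,i)$. The required operation is now the unit-time evolution of the fixed Hamiltonian

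$$\sum_{x,i}2^{-i}\,|1\rangle\langle1|_{x,i}\otimes h_x ,$$

which has $\mathrm{poly}(\lambda)$ terms. Implement it by (F3) and uncompute the work qubits. Including routing inside the box, this takes $\mathrm{poly}(\lambda)$ gates and ancillas. Disjoint boxes are processed in parallel.

**Parameters.** Apart from copying, the depth is at most $T\lambda^{C_1}$ for a constant $C_1$. Take the largest power of two $T$ with $T\lambda^{C_1}\le D/4$. The total depth is then at most $D/2$, and the radius is at most $D/2+\ell\le R$. Substituting this $T$ in (4) proves the theorem. ∎

## Appendix D: Proof of Theorem 3

It suffices to treat a deterministic choice of the scheme. Its full list of outcomes $z$ defines a POVM $\mathcal M=\{M_z\}$ on the system, and $\hat E=g(z)$.

### 1. Invariance of a measurement

For a POVM $\mathcal M$ and a unitary $U$ on $n$ qubits, put

$$F_{\mathcal M}(U)=2^{-n}\sum_z\big\|\sqrt{M_z}\,U\sqrt{M_z}\big\|_1 .$$

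This is the fidelity between the state $\sigma=2^{-n}\sum_z|z\rangle\langle z|\otimes M_z$ and $U\sigma U^\dagger$. By (F5) and Hölder's inequality it has the following properties.

- (a) It does not decrease when outcomes are merged.
- (b) It is multiplicative under tensor products.
- (c) $\arccos F_{\mathcal M}(U^k)\le k\arccos F_{\mathcal M}(U)$ for positive integers $k$.
- (d) $|F_{\mathcal M}(U)-F_{\mathcal M}(U')|\le\|U-U'\|$. Also $F_{\mathcal M}(UW)=F_{\mathcal M}(U)$ if the unitary $W$ commutes with every $M_z$.

**Lemma 2.** *If $F_{\mathcal M}(e^{-i\tau H})\le0.07$ for some $\tau>0$, then a uniformly random eigenstate gives $|\hat E-E|>1/(4\tau)$ with probability at least $2/5$.*

*Proof.* Averaging over the eigenbasis gives

$$\big|\mathbb E\,e^{i\tau(\hat E-E)}\big|=2^{-n}\Big|\sum_ze^{i\tau g(z)}\,\mathrm{Tr}(M_ze^{-i\tau H})\Big|\le F_{\mathcal M}(e^{-i\tau H}).$$

Let $p=\Pr[|\hat E-E|\le1/(4\tau)]$. Taking real parts gives $p\cos\frac14-(1-p)\le0.07$, so $p<3/5$. ∎

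### 2. The record of one region

The *record* of a region $B$ lists, layer by layer, the operations touching $B$ and the outcomes obtained in $B$. It is a function of $z$. Denote its POVM by $\mathcal M_B=\{M_y\}$.

Let $\Gamma$ be the partial transpose on $B$, and let $\nu(U)=\|U^\Gamma\|_1/\dim$, where $\dim$ is the dimension of the space on which $U$ acts. The norm $\nu$ is multiplicative under tensor products. It is unchanged if we transpose the complement of $B$ instead. It is also unchanged if $U$ is multiplied, on either side, by a unitary that is a product across the cut.

**Lemma 3.** *If at most $q$ gates connect $B$ to its complement in any run, then $F_{\mathcal M_B}(U)\le4^q\nu(U)$ for every unitary $U$.*

*Proof.* We simulate the scheme with two parties. Bob holds the qubits in $B$, and Alice holds all others.

Bob performs his measurements and announces the outcomes. Alice defers hers: she copies each measured qubit to a fresh qubit and uses the copies as quantum controls. Before each layer she computes which operations touch $B$, measures only this information, and announces it. A gate across the cut is applied by teleporting one qubit to Alice and back.

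This protocol uses local operations, classical communication and a maximally entangled state $\Psi$ of Schmidt rank $4^q$. It produces the record $y$ with the correct distribution.

At the end Bob has measured all his qubits. The outcomes of teleportation do not affect the state, and every other measurement outcome is part of $y$. So for each $y$ the process is described by a single Kraus operator $A_y$ from the input space to Alice's final space, with $A_y^\dagger A_y=M_y$. By polar decomposition there is a unitary $W_y$ on Alice's space such that

$$\big\|\sqrt{M_y}\,U\sqrt{M_y}\big\|_1=\|A_yUA_y^\dagger\|_1=\mathrm{Tr}(W_yA_yUA_y^\dagger).$$

Let Alice finish by measuring $W_y$. The whole protocol is now a POVM $\{N_w\}$ on the input together with $\Psi$. Each outcome $w$ determines an eigenvalue $\omega_w$ of modulus one, and

$$F_{\mathcal M_B}(U)=2^{-n}\,\mathrm{Tr}\Big[(U\otimes\Psi)\sum_w\omega_wN_w\Big]=2^{-n}\,\mathrm{Tr}\Big[(U^\Gamma\otimes\Psi^\Gamma)\sum_w\omega_wN_w^\Gamma\Big].$$

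Here $\Gamma$ transposes all of Bob's systems. Each $N_w$ is separable, so $\{N_w^\Gamma\}$ is also a POVM, and hence $\|\sum_w\omega_wN_w^\Gamma\|\le1$. Since $\|\Psi^\Gamma\|_1=4^q$, the claim follows. ∎

### 3. The partial transpose of the XX evolution

**Lemma 4.** *Let $I$ be an interval of $\ell$ sites in an XX chain, and let $t=2\ell$. Suppose that $I$ is at distance at least $11t$ from both ends. Then the propagator $U$ of the chain for time $t$, transposed on $I$, satisfies $\nu(U)\le6e^{-\ell/32}$.*

*Proof.* Under the Jordan–Wigner transformation, $U$ is the second quantization of $u=e^{-ith}$, where $h$ is the adjacency matrix of the chain.

*Step 1: particles leave $I$.* On the infinite line, $|u_{xy}|=|J_{x-y}(2t)|$. For $y\in I$, the vectors $h^k|y\rangle$ on the chain and on the line agree for $k\le11t$. The two amplitudes therefore differ by at most

$$2\sum_{k>11t}\frac{(2t)^k}{k!}\le2^{1-11t}.$$

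Together with (F4), this gives $|u_{xy}|^2\le1/t$ for $x,y\in I$.

Let $u_I$ be the block of $u$ on $I$, with singular values $c_1,\dots,c_\ell$, and put $s_i=\sqrt{1-c_i^2}$. The matrix $1-u_I^\dagger u_I$ has eigenvalues $s_i^2$. Its diagonal entries are at least $1-\ell/t=1/2$. Hence

$$\sum_is_i^4=\|1-u_I^\dagger u_I\|_F^2\ge\ell/4. \tag{5}$$

*Step 2: reduction to pairs of modes.* Let $P$ be the set of sites to the left of $I$. Conjugation by the unitary

$$\tfrac12(1+Z_P+Z_I-Z_PZ_I)$$

changes the Jordan–Wigner order so that $I$ comes first. By the triangle inequality, this changes $\nu$ by a factor of at most $4$. In the new order the annihilation operators are $a_i=\alpha_i\otimes1$ on $I$ and $b_j=Z_I\otimes\beta_j$ elsewhere. Here $\alpha_i$ and $\beta_j$ are the real Jordan–Wigner matrices of the two parts.

By the cosine–sine decomposition, $u$ equals a direct sum of $\ell$ plane rotations and an identity, up to block-diagonal unitaries on both sides. The second quantization of a block-diagonal unitary is a product across the cut. Thus $\nu(U)\le4\nu(G)$, where

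$$G=\prod_{i=1}^\ell(e_i+o_i),\qquad o_i=s_i(b_i^\dagger a_i-a_i^\dagger b_i).$$

The diagonal operator $e_i$ equals $c_i$ when the pair of modes $(a_i,b_i)$ holds one particle, and equals $1$ otherwise.

*Step 3: transposition.* The following sign decomposition is the one used for Gaussian states in [27]. Transpose the second tensor factor. Then $e_i^\Gamma=e_i$ and $o_i^\Gamma=s_i(b_ia_i-a_i^\dagger b_i^\dagger)$.

Consider a term of $G$ with $k$ factors $o_i$. Transposition reverses the order of $k$ anticommuting operators, and restoring the order gives the sign

$$(-1)^{k(k-1)/2}=\tfrac{1-\mathrm i}2\,\mathrm i^k+\tfrac{1+\mathrm i}2\,(-\mathrm i)^k .$$

Therefore

$$G^\Gamma=\tfrac{1-\mathrm i}2\prod_i(e_i+\mathrm i\,o_i^\Gamma)+\tfrac{1+\mathrm i}2\prod_i(e_i-\mathrm i\,o_i^\Gamma).$$

The factors in each product are even operators on disjoint pairs of modes, so their normalized trace norms multiply. One factor acts as $c_i$ on the two one-particle states. On the other two states it is a $2\times2$ matrix of squared Frobenius norm $2+2s_i^2$. Its normalized trace norm is thus at most

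$$\tfrac12\Big(\sqrt{1-s_i^2}+\sqrt{1+s_i^2}\Big)\le1-s_i^4/8 .$$

With (5) we obtain $\nu(U)\le4\sqrt2\,e^{-\ell/32}\le6e^{-\ell/32}$. ∎

### 4. Combining the regions

Put $\ell=256\,daD$, $t=2\ell$ and $w=\lceil C_2R\rceil$, where $C_2$ is a large constant. If $w\le m$, choose $K=\lfloor m/w\rfloor^d$ disjoint cubes $\Lambda_1,\dots,\Lambda_K$ of side $w$. Otherwise put $K=1$ and $\Lambda_1=\Lambda$. In both cases $K\ge cK_R$.

Let $B_b$ be a cube of side $\ell$ at the centre of $\Lambda_b$, and let $H_b$ contain the bonds of $H_{XX}$ inside $\Lambda_b$. Since $aD\le R$ and $aD\le cm$, the constants can be chosen so that $B_b$ is at distance at least $11t$ from the boundary of $\Lambda_b$.

**One region.** At most $q=2d\,aD\,\ell^{d-1}$ gates cross the surface of $B_b$. The unitary $e^{-itH_b}$ is a tensor product over rows, and $\ell^{d-1}$ rows meet $B_b$. Lemmas 3 and 4 give

$$F_{\mathcal M_{B_b}}(e^{-itH_b})\le\big(16^{daD}\cdot6\,e^{-\ell/32}\big)^{\ell^{d-1}}\le\frac1{20}. \tag{6}$$

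Put $k=\max\{1,\lfloor\sqrt K/2\rfloor\}$ and $\tau=t/k$, so that $k\ge\sqrt K/4$. We claim that

$$\prod_bF_{\mathcal M_{B_b}}(e^{-i\tau H_b})\le\frac1{20}. \tag{7}$$

For $k=1$ this follows from (6). For $k>1$ we have $K\ge4k^2$. By (c) and $\arccos\frac1{20}>\frac32$, each factor is at most $\cos\frac3{2k}\le e^{-9/(8k^2)}$. The product is then at most $e^{-9/2}$, which proves (7).

If $\Lambda_1=\Lambda$, then (a) and (7) already give $F_{\mathcal M}(e^{-i\tau H_{XX}})\le0.05$. For the next two steps we may therefore assume $w\le m$.

**Independence.** Trace the record of $B_b$ backwards through the layers. At layer $i$, the set of sites on which it depends grows by distance at most $r_i$. So the record is produced inside the $R$-neighbourhood $B_b^+$ of $B_b$. For large $C_2$, this neighbourhood lies in $\Lambda_b$, at distance more than $w/4$ from its boundary.

These neighbourhoods are disjoint, and the ancillas start in a product state. Hence the joint POVM $\mathcal M'$ of the $K$ records is the tensor product of the $\mathcal M_{B_b}$, and its elements are supported on $\bigcup_bB_b^+$.

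**Decoupling the evolution.** Write $H_{XX}=H'+H_\partial$, where $H_\partial$ contains the bonds that cross the boundary of some $\Lambda_b$. Then $e^{-i\tau H_{XX}}=e^{-i\tau H'}W$, where $W$ is the propagator generated by $e^{isH'}H_\partial e^{-isH'}$ for $0\le s\le\tau$.

Using (F1), truncate each evolved bond at distance $w/8$. The truncated generator defines a unitary $\tilde W$ that acts trivially on $\bigcup_bB_b^+$, and

$$\|W-\tilde W\|\le Cnt\,e^{Ct-cw/8}\le0.02 .$$

The last inequality holds for large $C_2$, because $t\le512\,dR$ and $\log n\le R$. By (a), (d), (b) and (7),

$$F_{\mathcal M}(e^{-i\tau H_{XX}})\le F_{\mathcal M'}(e^{-i\tau H'}\tilde W)+0.02=\prod_bF_{\mathcal M_{B_b}}(e^{-i\tau H_b})+0.02\le0.07 .$$

**Conclusion.** In both cases Lemma 2 applies. With probability at least $2/5$, the error exceeds

$$\frac k{4t}\ge\frac{\sqrt K}{16t}\ge\frac{c\sqrt{K_R}}{aD}.\qquad∎$$

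## Appendix E: Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* Put $D_*=(n/\epsilon^2)^{1/(d+2)}$. The condition $\epsilon\ge1/m$ gives $1/\epsilon\le D_*\le m$.

For the upper bound, apply Theorem 2 with $\eta=n^{-2}/6$ and with $R=D$ a sufficiently large polylogarithmic multiple of $D_*$. Since $K_D\le2^d\max\{1,n/D^d\}$, the mean square error on an eigenstate is at most $\epsilon^2/3$. Markov's inequality gives success probability at least $2/3$.

For the lower bound, suppose that $D$ is smaller than $D_*$ by a sufficiently large polylogarithmic factor. Then $aD\le cm$. Theorem 3 with $R=\max\{aD,\log n\}$ shows that, on some eigenstate, the error exceeds $\epsilon$ with probability at least $2/5>1/3$. ∎

*Proof of Proposition 1.* Fix the random choices. Entangle each system qubit maximally with a reference qubit, and dilate the measurement of each box $p$ to an isometry with an outcome register. The result is a product state $\Psi=\bigotimes_p\Psi_p$.

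Let $\hat G$ be the estimate, viewed as a diagonal operator on the outcome registers. Let $H_{XX}$, which is a real matrix, act on the reference qubits. Expanding the maximally entangled state in the eigenbasis shows that the average mean square error is $\|(\hat G-H_{XX})\Psi\|^2$.

For each pair of boxes $\{p,p'\}$, project this vector onto the subspace in which exactly these two factors are orthogonal to $\Psi_p$ and $\Psi_{p'}$. Different pairs give orthogonal subspaces.

The reference qubits are maximally mixed. So the projection of $H_{XX}\Psi$, with the other factors omitted, is

$$\frac12\sum_\alpha\sigma_\alpha\Psi_p\otimes\sigma'_\alpha\Psi_{p'} .$$

Here $\sigma_\alpha\otimes\sigma'_\alpha$ runs over the terms $XX$ and $YY$ of the bonds between $p$ and $p'$. The vectors $\sigma'_\alpha\Psi_{p'}$ are orthonormal.

Let $\mathcal S_p$ consist of all functions of the outcome of $p$ applied to $\Psi_p$. The projection of $\hat G\Psi$ has its first tensor factor in $\mathcal S_p$. Hence the pair contributes at least

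$$\frac14\sum_\alpha\mathrm{dist}(\sigma_\alpha\Psi_p,\mathcal S_p)^2=\frac14\sum_\alpha\Big(1-\mathbb E\,\langle\sigma_\alpha\rangle_{z_p}^2\Big),$$

where $\langle\cdot\rangle_{z_p}$ is the expectation conditioned on the outcome $z_p$ of box $p$.

Every qubit state satisfies $\langle X\rangle^2+\langle Y\rangle^2\le1$, so each bond between two boxes contributes at least $1/4$. There are at least $m^{d-1}(m/\ell-1)\ge n/(2\ell)$ such bonds. ∎
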